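\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\mathrm{ran}}

\begin{document}

\title{Lower Bounds for Subgradient Models of Convex Compositions\\ away from the Focal Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composing a finite convex function $g$ with an interpolating fully linear model of a smooth map $F:\R^n\to\R^m$ gives subgradients of $g\circ F$ with error $O(\Delta)$ at the centre of a trust region of radius $\Delta$. We ask how accurate any model built from $N\ge n+1$ evaluations of $F$ can be on a fixed fraction of the region. With the Lipschitz constants normalized to one, $m\ge2$, $k=\min\{m,n\}$ and $\Delta\le\sqrt{k/n}$, the optimal worst-case error of deterministic methods has order $\min\{1,(nk)^{1/4}\Delta^{1/2}N^{-1/n}\}$. The constants depend only on the fraction. In fixed dimension, error $O(\Delta)$ on even one percent of the region therefore costs order $\Delta^{-n/2}$ evaluations as $\Delta\to0$. For the maximum of $m$ functions, in fixed dimension, the cost has order $\min\{m,1/\Delta\}^{n/2}$, with or without randomization. Finally, we construct one norm on $\R^3$ that realizes the worst-case rate up to a logarithm, for every fixed $n\ge2$ and every fixed order of smoothness $\Gamma\ge2$, even against randomized methods.
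\end{abstract}

\section{Introduction}\label{sec:intro}

Model-based methods of derivative-free optimization (DFO) replace an expensive function by a surrogate that is trusted on a ball of radius $\Delta$. For a function of $n$ variables with a Lipschitz gradient, $n+1$ evaluations produce a \emph{fully linear model}: values are correct to $O(\Delta^2)$, and gradients to $O(\Delta)$, throughout the ball \cite{CSV}.

Many nonsmooth objectives have the form $f=g\circ F$, where $g$ is a known convex function and the smooth map $F:\R^n\to\R^m$ is the output of a simulation. It is then natural to build a model $\tilde F$ of $F$ and work with $g\circ\tilde F$. This is done for the max-function in \cite{HN,HPS} and for the $\ell_1$ norm in \cite{LMW}. Other operations on models are analysed in \cite{CHJ}.

Hare \cite{Hare} treated general convex $g$, at interior points of its domain. He proved that the $O(\Delta^2)$ bound on values survives composition on the whole ball. He also proved that, if $\tilde F$ interpolates $F$ at the centre (the \emph{focal point}), then the subdifferentials there agree to $O(\Delta)$. His last example shows that the second bound can fail at other points. In that example, however, the failure is confined to thin wedges, whose share of the ball tends to zero. It is also caused by the choice of model: the map $F$ is linear, so linear interpolation would be exact. One may therefore hope that some better model, perhaps with a few more evaluations, has $O(\Delta)$ subgradient error on most of the ball.

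We show that in general this is impossible, and we determine what is possible instead. We allow any model built from $N\ge n+1$ adaptive evaluations. We ask only that it supply one approximate subgradient at each point of a fraction $\alpha\in(0,1)$ of the ball. Under the normalizations of Section \ref{sec:notation}, the results are as follows.
\begin{itemize}
\item Let $m\ge2$, $k=\min\{m,n\}$ and $\Delta\le\sqrt{k/n}$. The optimal deterministic error, in the worst case over $g$ and $F$, has order
\[
\min\{1,\ (nk)^{1/4}\Delta^{1/2}N^{-1/n}\},
\]
with constants depending only on $\alpha$ (Section \ref{sec:general}).
\item For the max-function, the error at the focal point does not depend on $m$ \cite[Lem 2.1]{HN}. Away from it, for fixed $n$ and $\Delta\le1$, we find the optimal order of the error in $m$, $N$ and $\Delta$. Accuracy $O(\Delta)$ costs order $\min\{m,1/\Delta\}^{n/2}$ evaluations, whether or not the method is randomized (Section \ref{sec:max}).
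\item For fixed $n\ge2$, $\Delta\le1$ and maps with bounded derivatives of order $\Gamma\ge2$, a single norm on $\R^3$ forces error $\Delta^{(\Gamma-1)/2}N^{-\Gamma/(2n)}$, up to a logarithm, on all randomized methods. This rate is attainable once $N\ge\Gamma^n$. The order $\Delta^{\Gamma-1}$ available at the focal point is thus halved (Section \ref{sec:norm}).
\end{itemize}

Square roots are familiar when passing from values to subgradients. Davis and Drusvyatskiy \cite{DD} bound the distance between the subdifferential graphs of two weakly convex functions by the square root of their uniform distance; see also \cite{DIL}. Such estimates compare subgradients at different points. Closer to our setting, Chazal, Cohen-Steiner and M\'erigot \cite{CCM} prove a square-root bound for the $L^1$ distance between gradients of convex functions. Delalande and M\'erigot \cite{DM} refine that bound and show that their exponents are sharp. Our Lemma \ref{lem:parts} is a version of this known estimate. These results compare two given functions, and do not bound from below the error of a method that knows $g$ and samples $F$.

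Hiding a smooth perturbation from the sample points is a classical device of information-based complexity \cite{Novak,HNUW}. For the gradient of $F$ itself it yields only the order $\Delta N^{-1/n}$. Our main contribution is the construction of outer functions that turn a hidden change in the \emph{value} of $F$ into a much larger change in the \emph{gradient} of $f$, on nearly all of the ball. To our knowledge the resulting lower bounds are new.

\section{Subgradient Models and other Notation}\label{sec:notation}

The focal point is the origin, $\|\cdot\|$ is the Euclidean norm, and $B_\Delta$ is the closed ball of radius $\Delta$ about the origin. Throughout, $Y$ is uniformly distributed on $B_\Delta\subset\R^n$, $\Theta$ is uniformly distributed on the unit sphere, and
\[
\rho=\Delta N^{-1/n}.
\]
All outer functions $g$ are finite and convex, so the subdifferential of $f=g\circ F$ is $\partial f(y)=\nabla F(y)^\top\partial g(F(y))$ \cite[Thm 10.6]{RW}.

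\begin{definition}[Classes of Inner Maps]
For $p\in\{2,\infty\}$, let $\cF_p$ be the set of $\mathcal C^1$ maps $F:\R^n\to\R^m$ such that
\[
\|\nabla F(0)\|_{2\to p}\le1,\qquad \|\nabla F(x)-\nabla F(y)\|_{2\to p}\le\|x-y\|\quad\text{for all }x,y,
\]
where $\|A\|_{2\to p}=\max_{\|\theta\|=1}\|A\theta\|_p$. For an integer $\Gamma\ge2$, let $\cF_2^\Gamma$ be the set of $\mathcal C^\infty$ maps in $\cF_2$ whose components have all partial derivatives of order $\Gamma$ bounded by $1$ in absolute value.
\end{definition}

Membership of $\cF_\infty$ is a condition on each component separately, which is the usual assumption for the max-function.

A \emph{method} knows $g$, $N$, $\Delta$ and the class containing $F$. It evaluates $F$ at no more than $N$ adaptively chosen points of $\R^n$, and then returns a vector field $v:B_\Delta\to\R^n$. For instance, $v(y)$ may be a subgradient of $g\circ\tilde F$ at $y$. A \emph{randomized} method may also use a random seed, independent of $Y$. All of these rules are jointly measurable in their arguments, and computation is free.

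\begin{definition}[Optimal Error on a Fraction of the Ball]
Given $\alpha\in(0,1)$, $N$, $\Delta$, $g$ and a class $\cF$, let $e_\alpha(g,\cF)$ be the infimum of all $\varepsilon$ for which some deterministic method satisfies
\begin{equation}\label{eq:success}
\Prob\big[\dist\big(v(Y),\partial(g\circ F)(Y)\big)\le\varepsilon\big]\ge\alpha\qquad\text{for all }F\in\cF.
\end{equation}
Define $e^{\ran}_\alpha(g,\cF)\le e_\alpha(g,\cF)$ in the same way using randomized methods. We call the probability in \eqref{eq:success} the \emph{success probability at accuracy $\varepsilon$}.
\end{definition}

The proofs of our lower bounds remain valid if each evaluation also returns all existing derivatives of $F$ at the point.

\section{General Convex Outer Functions}\label{sec:general}

We begin with two lemmas that provide the upper bound. The first is an inequality of the type in \cite{CCM,DM}. We include the standard integration by parts because the constant matters here.

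\begin{lemma}[Gradients of Nearby Convex Functions]\label{lem:parts}
Suppose $u,\tilde u:\R^n\to\R$ are convex and $|u-\tilde u|\le\delta$ on $B_\Delta$. Suppose $\sigma$ is a seminorm with $|u(x)-u(y)|\le\sigma(x-y)$ and $|\tilde u(x)-\tilde u(y)|\le\sigma(x-y)$ for $x,y\in B_{2\Delta}$. Then
\[
\E\|\nabla u(Y)-\nabla\tilde u(Y)\|^2\le\frac{4n\delta}{\Delta}\,\E\,\sigma(\Theta).
\]
\end{lemma}

\begin{proof}
Mollification preserves convexity and the seminorm bound near $B_\Delta$. On $B_\Delta$ the mollified functions converge uniformly and their gradients converge in $L^2$. So we may assume that $u$ and $\tilde u$ are smooth. Let $w=u-\tilde u$, and let $\nu$ be the outer unit normal of $B_\Delta$. Using the divergence theorem twice, and the fact that both Hessians have nonnegative trace,
\begin{align*}
\int_{B_\Delta}\|\nabla w\|^2&=\int_{\partial B_\Delta}w\,\nabla w^\top\nu-\int_{B_\Delta}w\tr\nabla^2w\\
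&\le2\delta\int_{\partial B_\Delta}\sigma(\nu)+\delta\int_{B_\Delta}\tr\nabla^2(u+\tilde u)
\ \le\ 4\delta\int_{\partial B_\Delta}\sigma(\nu).
\end{align*}
The ratio of the surface area of $B_\Delta$ to its volume is $n/\Delta$.
\end{proof}

The next lemma combines composite models at several focal points.

\begin{lemma}[A Model from $N$ Evaluations]\label{lem:model}
Suppose $p\in\{2,\infty\}$, $g$ is convex and $1$-Lipschitz for $\|\cdot\|_p$, and $N\ge n+1$. From at most $N$ nonadaptive evaluations of $F\in\cF_p$ one can form a function $\tilde f$ with the following properties, where $f=g\circ F$. The functions $u=f+\|\cdot\|^2$ and $\tilde u=\tilde f+\|\cdot\|^2$ are convex, $|f-\tilde f|\le288\rho^2$ on $B_\Delta$, and
\begin{equation}\label{eq:meansquare}
\E\|\nabla f(Y)-\nabla\tilde f(Y)\|^2\le\frac{1152\,n\rho^2}{\Delta}\big(\E\|\nabla F(0)\Theta\|_p+6\Delta\big).
\end{equation}
\end{lemma}

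\begin{proof}
Let $q=\lfloor N/(n+1)\rfloor\ge N/4^n$ and $r=\Delta\min\{1,3q^{-1/n}\}\le12\rho$. There are at most $q$ points $x^j\in B_\Delta$ whose $r$-balls cover $B_\Delta$. Indeed, if $r=\Delta$ we take the origin. Otherwise we take a maximal $r$-separated set, which has at most $(1+2\Delta/r)^n\le(3\Delta/r)^n=q$ points by comparison of volumes.

Let $\tilde F^j$ be the affine map interpolating $F$ at $x^j$ and at $x^j+(r/\sqrt n)e_i$, $i=1,\dots,n$. Each column of $\nabla\tilde F^j-\nabla F(x^j)$ has $p$-norm at most $r/(2\sqrt n)$, so $\|\nabla\tilde F^j-\nabla F(x^j)\|_{2\to p}\le r/2$. Hence
\[
|f(y)-g(\tilde F^j(y))|\le\tfrac12\|y-x^j\|^2+\tfrac r2\|y-x^j\|.
\]
Define
\[
\tilde f(y)=\max_j\big\{g(\tilde F^j(y))-\|y-x^j\|^2\big\}.
\]
Every term is at most $f(y)+r^2/8$. For $y\in B_\Delta$, the term with the nearest $x^j$ is at least $f(y)-2r^2$. Thus $|f-\tilde f|\le2r^2\le288\rho^2$ on $B_\Delta$.

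The function $\tilde u(y)=\max_j\{g(\tilde F^j(y))+2y^\top x^j-\|x^j\|^2\}$ is convex. So is $u$, since $f$ is a supremum of functions $w^\top F+\text{const}$, with $w$ in the dual unit ball of $\|\cdot\|_p$, and each of these has a $1$-Lipschitz gradient. Finally, $\|\nabla F-\nabla F(0)\|_{2\to p}\le2\Delta$ on $B_{2\Delta}$, and $\|\nabla\tilde F^j-\nabla F(0)\|_{2\to p}\le3\Delta/2$. So Lemma \ref{lem:parts} applies with $\sigma(\theta)=\|\nabla F(0)\theta\|_p+6\Delta\|\theta\|$, which gives \eqref{eq:meansquare}.
\end{proof}

For the lower bound we need convex functions with nearly equal values and well separated gradients. We take random tangent planes of a paraboloid. The factor $1/d$ below comes from the concentration of the distance to the nearest point of a Poisson process, and it is responsible for the sharp dependence on dimension.

\begin{lemma}[Close Values and Separated Gradients]\label{lem:poisson}
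Suppose $K\ge4$ is an integer, $0<h\le1$, and $\mu$ is a Borel probability measure on the unit ball of $\R^d$. Then there exist $2$-Lipschitz polyhedral convex functions $u_1,\dots,u_K$ on $\R^d$ and a Borel set $G$ with $\mu(G)\ge1-1/K$ such that, at every $z\in G$, all $u_i$ are differentiable and
\[
|u_i(z)-u_j(z)|\le\frac{4h^2\log K}{d},\qquad\|\nabla u_i(z)-\nabla u_j(z)\|\ge\frac h{K^4}\qquad(i\ne j).
\]
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_K$ be independent Poisson point processes on $B_2\subset\R^d$ with intensity $K/\vol(B_h)$. Call $z\in B_1$ \emph{good} if each $X_i$ has a unique point $\xi_i$ nearest to $z$, and
\[
hK^{-4/d}\le\|\xi_i-z\|\le h,\qquad\|\xi_i-\xi_j\|\ge hK^{-4}\quad(i\ne j).
\]
Fix $z$. Ties have probability zero. The process $X_i$ has no point within $h$ of $z$ with probability $e^{-K}$, and has a point within $hK^{-4/d}$ of $z$ with probability at most $K^{-3}$. Given $\xi_i$, another process $X_j$ has a point within $hK^{-4}$ of $\xi_i$ with probability at most $K^{1-4d}\le K^{-3}$. So $z$ fails to be good with probability at most
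\[
Ke^{-K}+K^{-2}+\binom K2K^{-3}=\frac1K\Big(K^2e^{-K}+\frac{K+1}{2K}\Big)\le\frac1K.
\]
By Fubini's theorem, there is a realization with finite, nonempty sets $X_i$ whose set $G$ of good points has $\mu(G)\ge1-1/K$. Define
\[
u_i(z)=\max_{\xi\in X_i}\big\{\xi^\top z-\tfrac12\|\xi\|^2\big\}=\tfrac12\|z\|^2-\tfrac12\dist(z,X_i)^2.
\]
At $z\in G$ we have $\nabla u_i(z)=\xi_i$ and $|u_i(z)-u_j(z)|\le\frac12h^2(1-K^{-8/d})\le4h^2(\log K)/d$.
\end{proof}

\begin{theorem}[Optimal Error for General Convex Functions]\label{thm:general}
Suppose $n\ge1$, $m\ge2$, $k=\min\{m,n\}$, $N\ge n+1$, $0<\Delta\le\sqrt{k/n}$ and $\alpha\in(0,1)$. Define
\[
\cE=\min\big\{1,\ (nk)^{1/4}\Delta^{1/2}N^{-1/n}\big\},\qquad c_\alpha=\frac{(\alpha/6)^7}{140},\qquad C_\alpha=\frac{90}{\sqrt{1-\alpha}}.
\]
Then
\[
c_\alpha\,\cE\ \le\ \sup_g\,e_\alpha(g,\cF_2)\ \le\ C_\alpha\,\cE,
\]
where the supremum is over all $1$-Lipschitz convex $g:\R^m\to\R$.
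\end{theorem}

\begin{proof}
\emph{Upper bound.} The matrix $\nabla F(0)$ has rank at most $k$ and norm at most $1$, so $\E\|\nabla F(0)\Theta\|\le\sqrt{k/n}$. The right side of \eqref{eq:meansquare} is therefore at most $8064\sqrt{nk}\,\Delta N^{-2/n}$. If $\cE<1$, return $v=\nabla\tilde f$, with $v=0$ where this gradient does not exist. If $\cE=1$, return $v=0$, whose error is at most $1+\Delta\le2$. In both cases the mean square error is at most $(90\,\cE)^2$, and Markov's inequality gives the claim.

\emph{The outer function.} Let $K=\lceil5/\alpha\rceil\le6/\alpha$ and $d=\min\{m-1,n\}\ge k/2$. Let $\Pi$ project $\R^n$ onto its first $d$ coordinates. Set
\[
R=\Delta\sqrt{Kd/n},\qquad r=\Delta(2KN)^{-1/n},\qquad a=\frac{r^2}{16},\qquad h=\min\Big\{1,\sqrt{\frac{ad}{8K^3R}}\Big\}.
\]
Since $(2K)^{-2/n}\ge1/(4K^2)$ and $d\ge k/K$, we have $ad/R\ge\sqrt{nk}\,\Delta N^{-2/n}/(64K^3)$. Hence
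\begin{equation}\label{eq:h}
h\ge\cE/(23K^3).
\end{equation}
As $\E\|\Pi Y\|^2\le d\Delta^2/n$, we have $\Prob[\|\Pi Y\|>R]\le1/K$. Apply Lemma \ref{lem:poisson} with $\mu$ the law of $\Pi Y/R$ conditioned on $\|\Pi Y\|\le R$. For $z\in\R^d$ and $t\in\R$ define
\[
g(z,t)=\frac13\max_{1\le i\le K}\Big\{R\,u_i(z/R)+\frac iK\,t-\frac{ai^2}{2K^2}\Big\}.
\]
This function is convex with Lipschitz constant at most $\sqrt5/3<1$. If $m>d+1$, we let $g$ ignore the remaining coordinates and set the remaining components of the maps below to zero.

\emph{Indistinguishable inner maps.} Run any deterministic method on $F^0(x)=(\Pi x,0)$. Let $v$ be its output, and let $S$ consist of the origin and the evaluation points, so that $|S|\le2N$.

We use the following case of Wells's extension theorem \cite{Wells}, \cite[Thm 3.4]{ALM}. If a real function $\psi$ on a set $A\subset\R^n$ satisfies $|\psi(x)-\psi(y)|\le\frac14\|x-y\|^2$ on $A$, then it extends to a function on $\R^n$ whose gradient is $1$-Lipschitz and vanishes on $A$. Since $a=\frac14(r/2)^2$, there is a function $\psi$ with $1$-Lipschitz gradient such that
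\[
\psi(x)=0\ \text{ if }\dist(x,S)\le r/2,\qquad\psi(x)=a\ \text{ if }\dist(x,S)\ge r.
\]
For $l=1,\dots,K$, let $F^l(x)=(\Pi x,\frac lK\psi(x))$. These maps lie in $\cF_2$ and agree with $F^0$ near $S$. So the method returns the same field $v$ for all of them.

\emph{Separation.} Let $W$ be the set of $y\in B_\Delta$ with $\|\Pi y\|\le R$, $\Pi y/R\in G$ and $\dist(y,S)>r$. The last condition fails with probability at most $2N(r/\Delta)^n=1/K$, so $\Prob[Y\notin W]\le3/K$. For $x$ near a point $y\in W$,
\[
3\,g(F^l(x))=\frac{al^2}{2K^2}+\max_i\Big\{R\,u_i(\Pi x/R)-\frac{a(i-l)^2}{2K^2}\Big\}.
\]
At $x=y$ the numbers $R\,u_i(\Pi y/R)$ differ by at most $4Rh^2(\log K)/d<a/(2K^2)$. So $i=l$ is the unique maximizer, and
\[
\partial(g\circ F^l)(y)=\big\{\tfrac13\Pi^\top\nabla u_l(\Pi y/R)\big\}.
\]
By Lemma \ref{lem:poisson} and \eqref{eq:h}, these $K$ vectors are at mutual distance at least $\cE/(69K^7)$. Thus $v(y)$ is within $\varepsilon=\cE/(140K^7)$ of at most one of them.

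The success probabilities at accuracy $\varepsilon$ for $F^1,\dots,F^K$ therefore sum to at most $1+K\cdot3/K=4$. One of them is at most $4/K<\alpha$. Hence $e_\alpha(g,\cF_2)\ge\varepsilon\ge c_\alpha\cE$.
\end{proof}

Theorem \ref{thm:general} gives the price of fully linear accuracy. Under its assumptions, suppose $\kappa\Delta<c_\alpha$. To guarantee error $\kappa\Delta$ on a fraction $\alpha$ of the ball, a deterministic method needs
\[
N\ \ge\ \Big(\frac{c_\alpha^2\sqrt{nk}}{\kappa^2\Delta}\Big)^{n/2}
\]
evaluations in the worst case. The same condition with $C_\alpha$ in place of $c_\alpha$ is sufficient. Two examples illustrate the role of the dimension.

\begin{example}[High dimension]
Let $m\ge n\ge2$ and $\Delta=1/n$. The interpolation in Lemma \ref{lem:model}, with one focal point and $r=\Delta$, uses $n+1$ evaluations. By the chain rule it recovers $\partial f(0)$ to within $1/(2n)$ in Hausdorff distance. Yet for $N=2^n$ we have $\cE=1/2$. So for a suitable $g$, every deterministic method with $2^n$ evaluations has, for some $F\in\cF_2$, error above an absolute constant on $99\%$ of the ball. Up to a constant factor, this is no better than returning $v=0$. \qed
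\end{example}

\begin{example}[Sharpness of Lemma \ref{lem:parts}]
Let $0<\delta\le1/n$. Apply Lemma \ref{lem:poisson} with $d=n$, $K=4$, $h=\sqrt{n\delta/6}$ and $\mu$ uniform on $B_1$. The $2$-Lipschitz convex functions $u=\max\{u_1,u_2-\delta\}$ and $\tilde u=\max\{u_2,u_1-\delta\}$ differ by at most $\delta$ everywhere. Near each point of $G$ they equal $u_1$ and $u_2$, so their gradients differ by at least $h/256$ on three quarters of $B_1$. Thus the largest mean distance between the gradients of two such functions has exact order $\sqrt{n\delta}$. For comparison, \cite[Cor III.6]{CCM} gives $O(n\sqrt\delta)$ in this setting. \qed
\end{example}

\section{The Max-Function}\label{sec:max}

The outer function in Theorem \ref{thm:general} depends on $N$ and $\Delta$, and the methods are deterministic. In this section and the next, $g$ is independent of $N$ and $\Delta$, and methods may be randomized. In exchange, constants may depend on $n$. Both sections use the following form of the classical argument with random bumps \cite{Novak}.

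Call $\phi\in\mathcal C^\infty(\R^n)$ \emph{$\Gamma$-admissible} if it vanishes near the origin, its gradient is $1$-Lipschitz, and its partial derivatives of order $\Gamma$ are bounded by $1$ in absolute value.

\begin{lemma}[Hidden Perturbations]\label{lem:bumps}
Given $n\ge1$, $\Gamma\ge2$ and $\eta\in(0,1)$, there is $c_0\in(0,1]$ with the following property. Suppose $N\ge1$, $0<\Delta\le1$ and $0<a\le c_0\rho^\Gamma$. Suppose $F^0:\R^n\to\R^m$ is affine, $w\in\R^m$, and $g$ is finite and convex. Consider any randomized method applied to the maps $F=F^0+\phi w$.
\begin{enumerate}
\item[(a)] Let $\tau$ be a random variable in $[0,1]$ and $f_\tau(x)=g(F^0(x)+a\tau w)$. Suppose $\varepsilon>0$ and a Borel set $G$ satisfy $\Prob[Y\in G]\ge1-\eta$ and
\begin{equation}\label{eq:spread}
\Prob\big[\dist(v,\partial f_\tau(y))\le\varepsilon\big]\le\eta\qquad\text{for all }y\in G,\ v\in\R^n.
\end{equation}
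Then for some $\Gamma$-admissible $\phi$, the success probability at accuracy $\varepsilon$ is at most $4\eta$.
\item[(b)] Suppose $g(F^0(x)+tw)=t$ for all $x$ and $t$. Then for some $\Gamma$-admissible $\phi$, the success probability at accuracy $\eta a/(2\rho)$ is at most $3\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_1=\min\{1,(\eta\vol B_1)^{1/n}\}$ and $s=c_1\rho$. Tile $\R^n$ by the cubes $Q_j=s(j+[0,1)^n)$, $j\in\mathbb Z^n$. Fix a smooth function $\chi$ with compact support in $(0,1)^n$ that equals $1$ on an open set $U$ of volume at least $1-\eta(1+\sqrt n)^{-n}$. With independent copies $\tau_j$ of $\tau$, independent also of $Y$ and the seed, put
\[
\phi(x)=a\sum_j\tau_j\,\chi(x/s-j).
\]
Since $\rho\le1$, both $as^{-2}$ and $as^{-\Gamma}$ are at most $c_0c_1^{-\Gamma}$. So $\phi$ is $\Gamma$-admissible if $c_0$ is small enough.

Whenever the method evaluates $F$ in $Q_j$, reveal $\tau_j$. This determines $F$ near the evaluation point. By induction on the evaluations, conditionally on the seed and everything revealed, the unrevealed coefficients remain independent copies of $\tau$.

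The revealed cubes have total volume at most $Ns^n\le\eta\vol B_\Delta$. The cubes meeting $B_\Delta$ lie in $B_{(1+\sqrt n)\Delta}$, so $Y$ misses $\bigcup_js(j+U)$ with probability at most $\eta$. Thus, with probability at least $1-2\eta$, the point $Y$ lies in $s(j+U)$ for an unrevealed $j$.

On that event $g\circ F=f_{\tau_j}$ near $Y$. Condition on $Y$, the seed and the revealed coefficients, which together determine $v(Y)$. If $Y\in G$, then \eqref{eq:spread} bounds the conditional success probability by $\eta$. So the success probability, averaged over $\phi$, is at most $4\eta$. This proves (a).

For (b), replace $\chi(x)$ by $x_1\chi(x)$, decreasing $c_0$ if necessary, and let $\tau$ be uniform on $[0,1]$. On the same event, $\nabla(g\circ F)(Y)=a\tau_je_1/s$. This vector lies within $\eta a/(2\rho)$ of a given vector with probability at most $\eta s/\rho\le\eta$. Averaging as before completes the proof.
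\end{proof}

\begin{theorem}[Optimal Error for the Max-Function]\label{thm:max}
Suppose $n,m\ge1$, $N\ge n+1$, $0<\Delta\le1$ and $\alpha\in(0,1)$. Let $g(z)=\max\{z_1,\dots,z_m\}$ and
\[
\cE_{\max}=\Delta N^{-1/n}+\min\big\{m\Delta N^{-2/n},\ \Delta^{1/2}N^{-1/n}\big\}.
\]
Then there are $c,C>0$, depending only on $n$ and $\alpha$, such that
\[
c\,\cE_{\max}\le e^{\ran}_\alpha(g,\cF_\infty)\le e_\alpha(g,\cF_\infty)\le C\,\cE_{\max}.
\]
\end{theorem}

\begin{proof}
Note that $\cE_{\max}=\rho+\min\{m\rho^2/\Delta,\rho/\sqrt\Delta\}$.

\emph{Upper bound.} Take $\tilde f$, $u$ and $\tilde u$ from Lemma \ref{lem:model} with $p=\infty$, and let $\delta=288\rho^2$. By \eqref{eq:meansquare}, the mean gradient error is $O(\rho/\sqrt\Delta)$. By Markov's inequality, it remains to show that it is also $O(\rho+m\rho^2/\Delta)$.

Restrict all functions to a chord of $B_\Delta$ parallel to a coordinate axis, parametrized by that coordinate. Call an index $i$ active at $t$ if $F_i(t)=f(t)$. Let $t_0$ be the left end of the chord. Given $t_j$ short of the right end, some index $i$ is active along a sequence strictly decreasing to $t_j$. It is then active at $t_j$, and $f'_+(t_j)=F_i'(t_j)$. Let $t_{j+1}>t_j$ be the last point of the chord at which $i$ is active. Then $f'_-(t_{j+1})\le F_i'(t_{j+1})$, and so
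\[
u'_-(t_{j+1})-u'_+(t_j)\le3(t_{j+1}-t_j).
\]
No index is chosen twice, so this divides the chord into at most $m$ intervals.

Subdivide them into a total of at most $m+2\Delta/\rho$ intervals $J$ of length at most $\rho$. Let $\nu_J$ be the increase of $u'$ over the interior of $J$, so that $\sum_J\nu_J\le6\Delta$. If $\ell$ is the secant of $u$ on $J$, then $|u'-\ell'|\le\nu_J$ almost everywhere on $J$, and $|u-\ell|\le\rho\nu_J$ on $J$. The function $\tilde u-\ell$ is convex and bounded in absolute value by $\delta+\rho\nu_J$ on $J$. Its total variation there is thus at most $4(\delta+\rho\nu_J)$. Hence
\[
\int_J|f'-\tilde f'|=\int_J|u'-\tilde u'|\le4\delta+5\rho\nu_J.
\]
The sum over $J$ is $O(m\rho^2+\rho\Delta)$. Integrating over the chords, summing over the $n$ axes and dividing by $\vol B_\Delta$ gives the required bound.

\emph{Lower bound.} We use Lemma \ref{lem:bumps} with $\Gamma=2$, $\eta=\alpha/5$ and $a=c_0\rho^2$. Part (b), with $F^0=0$ and $w=(1,\dots,1)$, gives $e_\alpha^{\ran}\ge\eta c_0\rho/2$. Let $K=\lceil1/\eta\rceil$. If $m<K$, then $\cE_{\max}\le(1+K)\rho$ and we are done. Otherwise set
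\[
L=\min\big\{\lfloor m/K\rfloor,\lfloor\sqrt\Delta/\rho\rfloor\big\}\ge1,\qquad b=\frac{2\Delta}L,\qquad\theta=\frac a{2K^2b^2},
\]
and note that $\theta\Delta=aL^2/(8K^2\Delta)\le1$. For $i=1,\dots,K$, let
\[
X_i=\{-\Delta+(j+i/K)b:\ j=0,\dots,L-1\}\subset[-\Delta,\Delta].
\]
Consider the $KL\le m$ components
\[
F_{i,\xi}(x)=\theta\big(\xi x_1-\tfrac12\xi^2\big)-\frac{ai^2}{2K^2}+\frac iK\phi(x),\qquad1\le i\le K,\ \xi\in X_i,
\]
and repeat one of them to obtain $m$ components. This map has the form $F^0+\phi w$, and lies in $\cF_\infty$ for every $2$-admissible $\phi$.

Let $\tau$ be uniform on $\{1/K,2/K,\dots,1\}$. When $\tau=l/K$,
\[
f_\tau(y)=\frac\theta2y_1^2+\frac{al^2}{2K^2}-\min_{i,\ \xi\in X_i}\Big\{\frac\theta2(y_1-\xi)^2+\frac{a(i-l)^2}{2K^2}\Big\}.
\]
Every $y_1\in[-\Delta,\Delta]$ is within $b$ of $X_l$, and $\theta b^2/2=a/(4K^2)$. So the minimum is attained only with $i=l$. Except for finitely many values of $y_1$, it follows that $\partial f_\tau(y)=\{\theta\xi e_1\}$ for some $\xi\in X_l$. Points of different sets $X_l$ are at least $b/K$ apart. Therefore \eqref{eq:spread} holds, on a set $G$ of full measure, with
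\[
\varepsilon=\frac{\theta b}{3K}=\frac{aL}{12K^3\Delta}\ge\frac{c_0}{24K^4}\min\Big\{\frac{m\rho^2}\Delta,\frac\rho{\sqrt\Delta}\Big\}.
\]
Since $4\eta<\alpha$, part (a) gives $e_\alpha^{\ran}\ge\varepsilon$. Averaging the two lower bounds completes the proof.
\end{proof}

In particular, for fixed $n$, $\alpha$ and $\kappa>0$, the least $N\ge n+1$ that gives accuracy $\kappa\Delta$ has order $\min\{m,1/\Delta\}^{n/2}$. Once there are about $1/\Delta$ components, the max-function on $\cF_\infty$ already exhibits the rate $\Delta^{1/2}N^{-1/n}$ of Theorem \ref{thm:general}.

\section{A Single Norm}\label{sec:norm}

The constants in \cite{Hare} may depend on $g$, and our examples so far change as $\Delta\to0$, if only through $m$. We now construct one function that works at all scales. Write points of $\R^3$ as $(z,t)$ with $z\in\R^2$, and let $\partial_zg(z,t)$ be the subdifferential of $g(\cdot,t)$ at $z$. Let
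\[
\omega(b)=\frac{\sqrt b}{\log(1/b)},
\]
which is increasing on $(0,1)$.

\begin{lemma}[A Norm with Rapidly Changing Slices]\label{lem:norm}
There exist a $1$-Lipschitz norm $g_*$ on $\R^3$ and a countable subset $D$ of the unit circle such that
\[
\lim_{b\searrow0}\ \sup_{\|z\|=1,\ z\notin D}\ \sup_{v\in\R^2}\ \frac1b\,\Big|\big\{t\in(0,b):\dist(v,\partial_zg_*(z,t))\le\omega(b)\big\}\Big|=0,
\]
where $|\cdot|$ denotes length. Moreover, $g_*(z,0)=\|z\|/2$ for all $z$.
\end{lemma}

\begin{proof}
\emph{A convex profile.} For $l\ge1$, put
\[
K_l=\lceil\log(l+1)\rceil,\qquad\lambda_l=\frac{3\cdot4^{-l}}{K_l},\qquad\gamma_l=\frac{l^{-3/2}}{12K_l}.
\]
Divide the block $[4^{-l},4^{1-l}]$ into $K_l$ closed intervals of length $\lambda_l$, said to have level $l$. The \emph{core} of such an interval is the set, possibly empty, of its points at distance at least $\lambda_l/K_l$ from both ends. Define
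\[
H(t)=1+\sum_{l\ge1}\ \sum_{I\text{ of level }l}\gamma_l\big[(t-\min I)_++(t-\max I)_+\big].
\]
This function is convex and nondecreasing, $H(0)=1$, and its slope is at most $\frac16\sum_ll^{-3/2}<\frac12$. On each interval $I$ we thus have $H(t)=\beta_I+\sigma_It$, with $0<\sigma_I\le\frac12$ and $\frac12\le\beta_I\le1$. If $I$ has level $l$, the slope of $H$ jumps by at least $\gamma_l$ at both ends of $I$. Every line $\beta_J+\sigma_Jt$ lies below $H$, so
\begin{equation}\label{eq:margin}
\beta_J+\sigma_Jt\le H(t)-\gamma_l\lambda_l/K_l\qquad\text{for all }J\ne I\text{ and all }t\text{ in the core of }I.
\end{equation}

\emph{The norm.} Let $M_l$ be the least even positive integer with $5/M_l^2<\gamma_l\lambda_l/K_l$. Then $M_l\ge10$ and $M_l=O(2^ll^{3/4}K_l^{3/2})$. If $I$ is the $i$th interval of level $l$, let $V_I$ be the set of unit vectors at the angles $2\pi(j+i/K_l)/M_l$, $j\in\mathbb Z$. These are the vertices of a centrally symmetric regular polygon. Define
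\[
g_I(z,t)=\beta_I\max_{\xi\in V_I}\xi^\top z+\sigma_I|t|,\qquad g_*=\frac12\sup_Ig_I.
\]
Each $g_I$ is a $2$-Lipschitz norm, so $g_*$ is a $1$-Lipschitz norm. As the level tends to infinity, $\beta_I\to1$ and $M_l\to\infty$, so $g_*(z,0)=\|z\|/2$. Let $D$ be the countable set of unit vectors $z$ for which the maximum over some $V_I$ is attained twice.

Fix a unit vector $z\notin D$, and let $t$ be in the core of an interval $I$ of level $l$. Since $\cos(\pi/M_l)\ge1-5/M_l^2$, we have $g_I(z,t)\ge H(t)-5/M_l^2$. By \eqref{eq:margin}, this is strictly larger than $\sup_{J\ne I}g_J(z,t)$. Hence $g_*=g_I/2$ near $(z,t)$, and
\[
\partial_zg_*(z,t)=\{\tfrac12\beta_I\xi_I\},
\]
where $\xi_I\in V_I$ maximizes $\xi^\top z$. If $I\ne J$ both have level $l$, the angle between $\xi_I$ and $\xi_J$ is at least $2\pi/(K_lM_l)$, so $\|\xi_I-\xi_J\|\ge4/(K_lM_l)$. Also $\|\beta_I\xi_I-\beta_J\xi_J\|^2\ge\beta_I\beta_J\|\xi_I-\xi_J\|^2$. Therefore
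\begin{equation}\label{eq:sep}
\|\tfrac12\beta_I\xi_I-\tfrac12\beta_J\xi_J\|\ge\frac1{K_lM_l}.
\end{equation}

\emph{The estimate.} Fix an integer $L\ge1$, and define $l_0$ by $4^{-l_0}<b\le4^{1-l_0}$. We have $\omega(b)=O(2^{-l_0}/l_0)$ and $K_lM_l=O(2^ll^{3/4}K_l^{5/2})=o(2^ll)$. So for all small $b$,
\[
1/(K_lM_l)>2\omega(b)\qquad\text{for }l_0\le l<l_0+L.
\]
By \eqref{eq:sep}, the set in the statement meets at most one core at each of these levels. The points of block $l$ outside the cores have total length at most $2\lambda_l$. The set therefore has length at most
\[
\sum_{l\ge l_0}3\lambda_l+4^{1-l_0-L}\le\Big(\frac{12}{K_{l_0}}+4^{1-L}\Big)b,
\]
uniformly in $z$ and $v$. Let $b\searrow0$ and then $L\to\infty$.
\end{proof}

\begin{theorem}[One Norm for All Radii, Budgets and Orders]\label{thm:norm}
Suppose $n\ge2$, $m=3$, $\Gamma\ge2$ is an integer, and $\alpha\in(0,1)$. There are $c,C>0$, depending only on $n$, $\Gamma$ and $\alpha$, such that the following hold for all $N\ge1$ and $0<\Delta\le1$, with
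\[
h=\Delta^{(\Gamma-1)/2}N^{-\Gamma/(2n)}.
\]
\begin{enumerate}
\item The norm of Lemma \ref{lem:norm} satisfies $e_\alpha^{\ran}(g_*,\cF_2^\Gamma)\ge c\,h/\log(2/h)$.
\item If $N\ge\Gamma^n$, then $e_\alpha(g,\cF_2^\Gamma)\le C\,h$ for every $1$-Lipschitz convex $g$ on $\R^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $h^2=\rho^\Gamma/\Delta\le1$.

For part 1, let $\eta=\alpha/5$ and $\Pi x=(x_1,x_2)$. Choose $b_0\in(0,\frac12)$ so that the supremum in Lemma \ref{lem:norm} is at most $\eta$ for all $b\le b_0$. Choose $c_2\in(0,1)$, depending only on $n$ and $\eta$, so that
\[
G=\big\{y\in B_\Delta:\ \|\Pi y\|\ge c_2\Delta,\ \Pi y/\|\Pi y\|\notin D\big\}
\]
has $\Prob[Y\in G]\ge1-\eta$. We apply Lemma \ref{lem:bumps}(a) with $F^0(x)=(\Pi x,0)$, $w=e_3$, $\tau$ uniform on $(0,1)$, and $a=c_3\rho^\Gamma$, where $c_3=\min\{c_0,c_2b_0\}$.

For $y\in G$, put $z=\Pi y/\|\Pi y\|$ and $b=a/\|\Pi y\|\in[c_3h^2,b_0]$. By homogeneity, $\partial f_\tau(y)=\Pi^\top\partial_zg_*(z,b\tau)$. The distance from any $v\in\R^n$ to this set is at least $\dist(\Pi v,\partial_zg_*(z,b\tau))$. So \eqref{eq:spread} holds with
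\[
\varepsilon=\omega(c_3h^2)\ge c\,h/\log(2/h).
\]
The maps $(\Pi x,\phi(x))$ with $\phi$ $\Gamma$-admissible lie in $\cF_2^\Gamma$, and $4\eta<\alpha$. Part 1 follows.

For part 2, let $q=\lfloor N^{1/n}/\Gamma\rfloor\ge1$. Divide $[-\Delta,\Delta]^n$ into $q^n$ cubes of side $2\Delta/q\le4\Gamma\rho$, and evaluate $F$ on an equispaced tensor grid of $\Gamma^n$ points in each. Fix a sequence in $\cF_2^\Gamma$ that is dense for the uniform norm on $[-\Delta,\Delta]^n$. Let $\tilde F$ be its first member that matches all the data to within $\rho^\Gamma$.

On each cube, the tensor-product Lagrange interpolant of $F-\tilde F$ is $O(\rho^\Gamma)$. So is the interpolation error, because the derivatives of order $\Gamma$ are bounded. Thus $|g\circ F-g\circ\tilde F|=O(\rho^\Gamma)$ on $B_\Delta$. As in Lemma \ref{lem:model}, both compositions become convex on adding $\|\cdot\|^2$, and Lemma \ref{lem:parts} applies with $\sigma=7\|\cdot\|$. The field $v=\nabla(g\circ\tilde F)$ therefore has mean square error $O(\rho^\Gamma/\Delta)=O(h^2)$. Markov's inequality completes the proof.
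\end{proof}

For $\Gamma=2$, part 1 shows that accuracy $\kappa\Delta$ for the fixed function $g_*$ requires
\[
N\ge c'\big(\Delta\log^2(2/\Delta)\big)^{-n/2},
\]
where $c'>0$ depends only on $n$, $\alpha$ and $\kappa$. In all the hard instances $F(0)=0$, so the focal point is a global minimizer of $f$.

The same norm strengthens the last example of \cite{Hare}, in which the bound failed on a vanishing share of the ball.

\begin{example}[Failure on almost the whole ball]
Let $n=2$, $F(x)=(x_1,x_2,\frac12\|x\|^2)$ and $\tilde F(x)=(x_1,x_2,0)$. The Taylor model $\tilde F$ interpolates $F$ at the origin and is fully linear on every $B_\Delta$. Let $f=g_*\circ F$ and $\tilde f=g_*\circ\tilde F=\|\cdot\|/2$.

Write $Y=2tz$ with $\|z\|=1$. Then $\nabla\tilde f(Y)=z/2$. By the chain rule and homogeneity, every element of $\partial f(Y)$ is within $\Delta$ of $\partial_zg_*(z,t)$. Given $z$, the variable $t$ has density at most $2/b$ on $(0,b)$, where $b=\Delta/2$. Lemma \ref{lem:norm} yields
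\[
\Prob\big[\dist(\nabla\tilde f(Y),\partial f(Y))\ge\omega(\Delta/2)-\Delta\big]\to1\qquad\text{as }\Delta\searrow0.
\]
Since $\omega(\Delta/2)/\Delta\to\infty$, the share of the ball on which the error is at most $\kappa\Delta$ tends to zero, for every constant $\kappa$. \qed
\end{example}

\section{Conclusions and Extensions}\label{sec:conclusions}

For general convex outer functions and inner maps with Lipschitz Jacobian, the subgradient bound of \cite{Hare} cannot be extended from the focal point to any fixed fraction of the trust region by a model with a bounded number of evaluations. The best order in the radius is $\Delta^{1/2}$. Theorem \ref{thm:general} also gives the exact dependence on the dimensions and the budget for deterministic methods, and shows that a maximum of shifted linear interpolation models is optimal up to constants.

Hare observes in closing that higher-order models of $F$ pass their order of accuracy to the subdifferential at the focal point. Theorem \ref{thm:norm} shows that elsewhere only half of that order survives in the worst case. In particular, when $\Gamma=3$, the smoothness that supports fully quadratic models, a bounded budget yields $O(\Delta)$ subgradient accuracy on most of the ball, and no higher power of $\Delta$.

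These are bounds on models that must serve a region. They do not bound the cost of minimizing $f$, since an algorithm can move the focal point and sample again. We have not determined the sharp dependence on $n$ for randomized methods, or the smallest factor that can replace the logarithm in Theorem \ref{thm:norm}.

\begin{thebibliography}{99}

\bibitem{ALM} D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. arXiv:1706.02235.

\bibitem{CCM} F. Chazal, D. Cohen-Steiner, Q. M\'erigot. Stability of boundary measures. INRIA Research Report 6219, 2007. arXiv:0706.2153.

\bibitem{CHJ} Y. Chen, W. Hare, G. Jarry-Bolduc. Error analysis of surrogate models constructed through operations on submodels. \emph{Math. Oper. Res.}, doi:10.1287/moor.2022.1344.

\bibitem{CSV} A. R. Conn, K. Scheinberg, L. N. Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.

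\bibitem{DD} D. Davis, D. Drusvyatskiy. Graphical convergence of subgradients in nonconvex optimization and learning. arXiv:1810.07590.

\bibitem{DM} A. Delalande, Q. M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. arXiv:2103.05934.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. \emph{Math. Program.} 185, 2021.

\bibitem{Hare} W. Hare. Compositions of convex functions and fully linear models. \emph{Optim. Lett.} 11, 2017. arXiv:1612.05190.

\bibitem{HN} W. Hare, J. Nutini. A derivative-free approximate gradient sampling algorithm for finite minimax problems. \emph{Comput. Optim. Appl.} 56, 2013.

\bibitem{HPS} W. Hare, C. Planiden, C. Sagastiz\'abal. A derivative-free $\mathcal{VU}$-algorithm for convex finite-max problems. arXiv:1903.11184.

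\bibitem{HNUW} A. Hinrichs, E. Novak, M. Ullrich, H. Wo\'zniakowski. The curse of dimensionality for numerical integration of smooth functions II. arXiv:1304.3372.

\bibitem{LMW} J. Larson, M. Menickelly, S. M. Wild. Manifold sampling for $\ell_1$ nonconvex optimization. \emph{SIAM J. Optim.} 26, 2016.

\bibitem{Novak} E. Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349, Springer, 1988.

\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Wells} J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.} 8, 1973.

\end{thebibliography}

\end{document}
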